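# A staircase of efficiency bounds for density estimation in invertible linear processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the exact local asymptotic minimax risk, in the $L_1$-norm, for estimating the stationary density of an invertible linear process. The innovation density is unknown, and the coefficients follow no parametric model but satisfy $\sum_j j^\beta|a_j|<\infty$. We assume infinitely many nonzero coefficients and a sufficiently smooth innovation density with an exponential moment, non-normal if $\beta<1/4$. The rate is $n^{-1/2}$ for every $\beta>0$. For $\beta\ge1/4$ the risk equals the Hájek–Le Cam bound. For smaller $\beta$ it is a step function of $\beta$. Its value on $[1/(2k+2),1/(2k))$ is obtained by adding to the tangent space the products of location scores of total order at most $k$. At an AR(1) process with smooth non-normal innovations every step is a strict increase, and for logistic innovations the bounds tend to infinity as $\beta\to0$.

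**MSC2020 subject classifications:** Primary 62G07, 62G20; secondary 62M10.

**Keywords and phrases:** Local asymptotic minimax risk, higher-order scores, Appell polynomials, joint cumulants.

## 1. Introduction

Suppose we observe $X_1,\dots,X_n$ from an invertible linear process

$$X_t=(a*\varepsilon)_t=\sum_{j=0}^\infty a_j\varepsilon_{t-j},\qquad a_0=1,$$

with i.i.d. innovations that have mean zero and density $f$. Neither $a$ nor $f$ is known. We ask how well the density $g$ of $X_0$ can be estimated in the $L_1$-norm $\|\cdot\|_1$.

Kernel estimators of $g$ converge more slowly than $n^{-1/2}$; see [26, 19]. But $g$ is a convolution, and convolutions can often be estimated at the parametric rate [6, 16]. For parametric coefficients there is a precise theory. Schick and Wefelmeyer construct efficient estimators of $g$ for moving averages in [17] and for the AR(1) model $a_j=\varrho^j$ in [21]. Root-n consistency in other parametric time series models is obtained in [23]. For unrestricted coefficients, root-n consistent estimators are given in [18, 20]. The assumptions of [18] include $\sum_j j|a_j|<\infty$. These papers leave open how small the error can be made.

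We answer this question under the condition $\sum_jj^\beta|a_j|<\infty$, for every $\beta>0$. The tangent space of this model does not depend on $\beta$, so the Hájek–Le Cam theory suggests a single Gaussian limit $Z_1$ for the best estimators. We show that the local minimax risk is governed instead by a sequence $Z_1,Z_2,\dots$ of increasingly dispersed Gaussian elements of $L_1$:

| decay exponent | $\beta\ge\frac14$ | $\frac16\le\beta<\frac14$ | $\frac18\le\beta<\frac16$ | $\frac1{2k+2}\le\beta<\frac1{2k}$ |
|---|---|---|---|---|
| sharp bound | $Z_1$ | $Z_2$ | $Z_3$ | $Z_k$ |

This holds at processes of infinite order whose innovation density has an exponential moment and finite Fisher informations up to order $k$, and is not normal if $k\ge2$. The moment condition is stronger than those in [18, 21]. For normal innovations and $k\ge2$ we prove only the lower bound.

The steps have a simple cause. A coefficient at a lag well beyond $n$ multiplies innovations that have almost no other influence on the sample. It acts like independent noise, which can be nearly of size $n^{-\beta}$. The cumulants of order $i$ of this noise matter at the scale $n^{-1/2}$ exactly when $i\beta<1/2$. They are then additional nuisance parameters, and no fixed smooth submodel reveals them.

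It is known that information bounds need not be attainable [14]. For quadratic functionals the parametric rate itself is lost below a smoothness threshold [3]. Robins and Ritov [15] give a model in which the rate survives but the bound cannot be reached. Estimators that are insensitive to nuisance errors to high order are constructed for partially linear regression in [12, 9], in the second paper by means of cumulants. We know of no earlier model with an infinite sequence of sharp root-n bounds.

## 2. Results

For a sequence $b$ let $|b|_\beta=\sum_j(1+|j|)^\beta|b_j|$, and let $\|b\|_2$ be its $\ell_2$-norm. Filters vanish at negative lags, and $\mathbf e_j$ is the $j$-th unit sequence. For $\beta\ge0$ and an integer $k\ge1$ we use the following assumptions.

**(A1)** The norm $|a|_\beta$ is finite, infinitely many $a_j$ are nonzero, and $A(z)=\sum_ja_jz^j$ has no zeros in the closed unit disk.

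**(A2)** The density $f$ has mean zero, and $\int e^{c|y|}f(y)\,dy<\infty$ for some $c>0$. For $i=1,\dots,k$ it has a weak derivative $f^{(i)}=(-1)^i\ell_if$ with $\ell_i\in L_2(f)$.

**(A3)** Either $k=1$ or $f$ is not normal.

For $k=1$ the smoothness required in (A2) is finite Fisher information for location. Integration by parts gives

$$E[\ell_i(\varepsilon_0)G(\varepsilon_0)]=E[G^{(i)}(\varepsilon_0)]\tag{2.1}$$

for smooth $G$ whose derivatives grow polynomially. Let $\kappa_i$ be the $i$-th cumulant of $f$. Under (A2) and (A3) there is an integer

$$r>k\quad\text{with}\quad\kappa_r\ne0.\tag{2.2}$$

For $k=1$ take $r=2$. Otherwise use Marcinkiewicz's theorem [13], by which a characteristic function of the form $\exp(\text{polynomial})$ is normal.

Let $\mathcal U_\beta(\eta)$ be the set of pairs $(\tilde a,\tilde f)$ such that $\tilde a_0=1$, $|\tilde a-a|_\beta<\eta$, and $\tilde f$ is an absolutely continuous density with mean zero and

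$$\int(1+|y|)^{1/\eta}|\tilde f(y)-f(y)|\,dy+\|\tilde f'-f'\|_1<\eta .$$

Fix a bounded, continuous, nondecreasing loss $L:[0,\infty)\to[0,\infty)$. The minimax risk over this neighborhood is

$$R_n(\beta,\eta)=\inf_{\hat g}\ \sup_{(\tilde a,\tilde f)\in\mathcal U_\beta(\eta)}E_{\tilde a,\tilde f}\,L\big(n^{1/2}\|\hat g-g_{\tilde a,\tilde f}\|_1\big).$$

The neighborhood does not shrink with $n$.

We now describe the bounds. Let $\mathcal K$ be the Hilbert space of square-integrable functions $s$ of $\varepsilon_0,\varepsilon_1,\dots$ with $E(s\mid\varepsilon_1,\varepsilon_2,\dots)=0$. Let $\mathcal H$ consist of the $h\in L_2(f)$ with $E[h(\varepsilon_0)]=E[\varepsilon_0h(\varepsilon_0)]=0$. Let $\mathcal A$ be the set of multi-indices $\alpha=(\alpha_0,\alpha_1,\dots)$ of finite order $|\alpha|=\sum_j\alpha_j$ that have $\alpha_0\ge1$ and at least two nonzero entries. Define $\mathcal T_k\subset\mathcal K$ as the closed span of the generators

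$$h(\varepsilon_0),\qquad\varepsilon_0\ell_1(\varepsilon_j),\qquad\ell_\alpha=\prod_{i:\alpha_i>0}\ell_{\alpha_i}(\varepsilon_i),\tag{2.3}$$

with $h\in\mathcal H$, $j\ge1$, and $\alpha\in\mathcal A$ of order $|\alpha|\le k$.

The first two families are the scores of the submodels $f(1+\theta h)$ and $A(z)(1+\theta z^j)$. The third is empty for $k=1$. Thus $\mathcal T_1$ is the usual tangent space; compare [10].

Write $\mathcal Fv(u)=\int e^{\mathrm iux}v(x)\,dx$ for the Fourier transform, and define $Ds$ by

$$\mathcal FDs(u)=\sum_{t\ge0}E[s\,e^{\mathrm iuX_t}],\qquad s\in\mathcal T_k.\tag{2.4}$$

In the AR(1) model, the restriction of $D$ to $\mathcal H$ is the derivative with respect to $f$ found in [21, Theorem 2.2]. For the new generators, (2.1) gives

$$D\ell_\alpha=(-1)^{|\alpha|}g^{(|\alpha|)}\sum_{t\ge0}\prod_ja_{t-j}^{\alpha_j}.\tag{2.5}$$

Let $W$ be the Hilbert space with norm $\|v\|_W^2=\int(1+x^2)v^2(x)\,dx$. By the Cauchy–Schwarz inequality, $\|v\|_1^2\le\pi\|v\|_W^2$. Lemma 3.3 shows that $D$ is a Hilbert–Schmidt operator from $\mathcal T_k$ to $W$. Hence

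$$Z_k=\sum_iN_i\,Ds_i$$

is a Gaussian element of $L_1$. Here $(s_i)$ is an orthonormal basis of $\mathcal T_k$ and the $N_i$ are independent standard normal variables.

**Theorem 2.1.** *Suppose (A1)–(A3) hold with $\beta\ge1/(2k+2)$. For every $\epsilon>0$ there are an estimator $\hat g$ and a centered Gaussian element $Z$ with $E\|Z-Z_k\|_1<\epsilon$ such that*

$$n^{1/2}(\hat g-g_{a_n,f_n})\Rightarrow Z\quad\text{in }L_1$$

*under every sequence $(a_n,f_n)\in\mathcal U_\beta(\eta_n)$ with $\eta_n\to0$. Consequently,*

$$\lim_{\eta\to0}\limsup_{n\to\infty}R_n(\beta,\eta)\le EL(\|Z_k\|_1).$$

The proof is in Section 6. The estimator has finitely many tuning quantities, which are chosen according to the center $(a,f)$. Remark 6.1 shows that for fixed parameters they can be chosen from the data without changing the limit.

**Theorem 2.2.** *Suppose (A1) and (A2) hold, and either $k=1$ or $\beta<1/(2k)$. Then, for every $\eta>0$,*

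$$\liminf_{n\to\infty}R_n(\beta,\eta)\ge EL(\|Z_k\|_1).$$

The proof is in Section 7. Together the two theorems give our main result.

**Corollary 2.1.** *Let $\beta>0$, and let $k$ be the smallest positive integer with $\beta\ge1/(2k+2)$. Under (A1)–(A3),*

$$\lim_{\eta\to0}\liminf_{n\to\infty}R_n(\beta,\eta)=\lim_{\eta\to0}\limsup_{n\to\infty}R_n(\beta,\eta)=EL(\|Z_k\|_1).$$

Taking $L(x)=\min(x,c)$ and letting $c\to\infty$ gives the local minimax constant $E\|Z_k\|_1$. The next result, proved in Section 8, shows that these constants differ already at the processes studied in [21].

**Theorem 2.3.** *Let $a_j=\varrho^j$ with $0<|\varrho|<1$.*

1. *If $k\ge2$ and $f$ is a non-normal density satisfying (A2), then $E\|Z_k\|_1>E\|Z_{k-1}\|_1$.*
2. *If $f$ is the logistic density, then (A2) holds for all $k$, and $E\|Z_k\|_1\to\infty$.*

So at an AR(1) process whose non-normal innovation density satisfies (A2) with $k=2$, the Hájek–Le Cam bound is the local minimax constant if and only if $\beta\ge1/4$. In the logistic case, Theorem 2.2 shows that the constant is infinite for $\beta=0$. Summability of the coefficients alone is therefore not enough.

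## 3. Some auxiliary lemmas

Let $\zeta$ be a function of an i.i.d. sequence $(\varepsilon_j)_{j\in\mathbb Z}$ with values in a separable real Hilbert space. Write $\zeta_t$ for its value at the shifted sequence $(\varepsilon_{j+t})$, and $\zeta^{(j)}$ for its value when $\varepsilon_j$ is replaced by an independent copy. Set

$$\Delta_q(\zeta)=\sum_j\big(E\|\zeta-\zeta^{(j)}\|^q\big)^{1/q},\qquad Q_j\zeta=E(\zeta\mid\varepsilon_i,i\ge j)-E(\zeta\mid\varepsilon_i,i>j).$$

The $L_q$-norm of $Q_j\zeta$ is at most the $j$-th term of $\Delta_q(\zeta)$. If $\Delta_2(\zeta)$ is finite, then $\bar\zeta=\sum_tQ_0\zeta_t$ therefore converges in mean square and has norm at most $\Delta_2(\zeta)$. It satisfies

$$E[\bar\zeta s]=\sum_tE[\zeta_ts],\qquad s\in\mathcal K.\tag{3.1}$$

Extend the basis of $\mathcal T_k$ to an orthonormal basis $(s_i)$ of $\mathcal K$, and put $Z(\bar\zeta)=\sum_iN_iE[\bar\zeta s_i]$. This is a centered Gaussian element with the covariance of $\bar\zeta$, and the map $Z$ is a linear isometry. The first lemma is standard; see [8, 25].

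**Lemma 3.1.** *Let $q\ge2$, and let $E\|\zeta\|^q$ and $\Delta_q(\zeta)$ be finite. Then $n^{-1/2}\sum_{t=1}^n(\zeta_t-E\zeta)$ has $L_q$-norm at most $C_q\Delta_q(\zeta)$ and converges in distribution to $Z(\bar\zeta)$.*

*Proof.* We have $\zeta-E\zeta=\sum_jQ_j\zeta$. For fixed $j$ the shifts of $Q_j\zeta$ are reversed martingale differences, so Burkholder's inequality gives the bound. The sums over $1\le t\le n$ of $(Q_j\zeta)_t$ and of $(Q_j\zeta)_{t-j}$ differ in at most $2|j|$ terms. By dominated convergence in $j$ we may thus replace $\zeta_t-E\zeta$ by $\bar\zeta_t$. Now apply the central limit theorem for stationary ergodic martingale differences in Hilbert space. □

We apply this to $\zeta=G((b*\varepsilon)_0)$, where $b$ is a vector of filters and $G$ and its gradient grow polynomially. The term of $\Delta_q(\zeta)$ belonging to $\varepsilon_{-j}$ is then at most $C|b_j|$. The constant depends only on $G$, $q$ and bounds for $|b|_0$ and finitely many moments.

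Let $J_1,\dots,J_m$ be a partition of $\{0,1,\dots\}$, and let $[m]=\{1,\dots,m\}$. Put

$$U_l=\sum_{j\in J_l}a_j\varepsilon_{-j},\qquad U_S=\sum_{l\in S}U_l,\quad S\subset[m].$$

For functions $\phi=(\phi_S)$ indexed by the subsets of $[m]$ define

$$\Psi(\phi)=\sum_{\Pi}(-1)^{|\Pi|}(|\Pi|-1)!\prod_{S\in\Pi}\phi_S,$$

where $\Pi$ runs through the partitions of $[m]$ into at least two blocks. If the $\phi_S$ are the characteristic functions of the sums of $m$ random variables over the sets $S$, then $\phi_{[m]}-\Psi(\phi)$ is the joint cumulant of their complex exponentials. It is a Fourier transform of Streitberg's interaction measure [22].

We write $[v]=|v|+|v'|$, so that $[v_1v_2]\le[v_1][v_2]$.

**Lemma 3.2.** *Let $m\ge2$, and let $b_1,\dots,b_m$ be filters with $\|b_l-a1_{J_l}\|_2\le\delta\le1$. Let $\phi_S$ be the characteristic function of $\sum_{l\in S}(b_l*\varepsilon)_0$. Then*

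$$[\phi_{[m]}-\Psi(\phi)](u)\le C\big((1+|u|)\delta\big)^{m-1},$$

*where $C$ depends only on $m$ and on bounds for $\|a\|_2$ and $E|\varepsilon_0|^m$.*

*Proof.* Write $(b_l*\varepsilon)_0=U_l+Y_l$. The Marcinkiewicz–Zygmund inequality gives $E|Y_l|^m\le C\delta^m$. Let $K(x,u)$ be the joint cumulant of the variables $\exp(\mathrm iu(U_l+xY_l))$, $l\in[m]$. Then $K(1,\cdot)=\phi_{[m]}-\Psi(\phi)$. Expressing $K$ through moments and differentiating yields

$$[\partial_x^{m-1}K(x,\cdot)](u)\le C\big((1+|u|)\delta\big)^{m-1},\qquad0\le x\le1.$$

By Taylor's formula it remains to show that $\partial_x^iK(0,u)=0$ for $i\le m-2$.

This derivative is a linear combination of joint cumulants of the variables $Y_l^{i_l}e^{\mathrm iuU_l}$ with $\sum_li_l=i$. Split each $Y_l$ into its parts supported by $J_1,\dots,J_m$, and expand by multilinearity. In each resulting term, argument $l$ involves the innovations of block $l$ and of at most $i_l$ other blocks. Join $l$ to these blocks. The graph on $[m]$ so obtained has at most $m-2$ edges and is disconnected. The arguments then fall into two independent groups, and their cumulant is zero. □

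From now on we take

$$m=2k+4,\qquad M=8k+9,\qquad\nu=M+1.$$

We let $J_1,\dots,J_{m-1}$ be disjoint sets of $\nu+2$ indices with $a_j\ne0$, and $J_m$ their complement. Let $g_S$ and $\varphi_S$ be the density and the characteristic function of $U_S$.

The characteristic function of $f$ is bounded by $\|f'\|_1/|u|$ and has a bounded derivative. Hence, if a filter $b$ has bounded $\ell_2$-norm and $q$ coefficients bounded away from zero, the characteristic function $\phi$ of $(b*\varepsilon)_0$ satisfies

$$[\phi](u)\le C(1+|u|)^{1-q}.\tag{3.2}$$

Let $V_\nu$ be the space of complex functions with norm

$$\|v\|_{V_\nu}^2=\int(1+u^2)^{-\nu}\big(|v(u)|^2+|v'(u)|^2\big)\,du,$$

viewed as a real Hilbert space, and define $V_0$ likewise. Then $\|\mathcal Fv\|_{V_0}^2=2\pi\|v\|_W^2$ and

$$\|\phi v\|_{V_0}\le C\sup_u(1+|u|)^\nu[\phi](u)\,\|v\|_{V_\nu}.\tag{3.3}$$

The map $G_0:\mathbb R\to V_\nu$ given by $G_0(y)(u)=e^{\mathrm iuy}$ has $M$ continuous derivatives, of norm at most $C(1+|y|)$.

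**Lemma 3.3.** *Under (A1) and (A2), the random function*

$$\xi=\sum_{\emptyset\ne S\ne[m]}(-1)^{m-|S|+1}\big(g_{S^c}(\cdot-U_S)-g\big)$$

*is a square-integrable element of $W$ with $\Delta_2(\xi)<\infty$. Moreover $Ds=E[\bar\xi s]$ for $s\in\mathcal T_k$. In particular $D$ is Hilbert–Schmidt.*

*Proof.* The Fourier transform of $g_{S^c}(\cdot-U_S)$ is $\varphi_{S^c}G_0(U_S)$. The first claim thus follows from (3.2) and (3.3). Expanding the product below shows that

$$\mathcal F\xi(u)=e^{\mathrm iuX_0}-\mathcal Fg(u)-\prod_{l=1}^m\big(e^{\mathrm iuU_l}-\varphi_{\{l\}}(u)\big).$$

A generator $s$ in (2.3) involves fewer than $m$ innovations. In every shift of the product, one of the centered factors is therefore independent of $s$ and of the other factors. So the product does not contribute to (3.1), and $E[\bar\xi s]$ has the Fourier transform (2.4). The identity extends to $\mathcal T_k$ by continuity. □

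The last lemma describes the complement of $\mathcal T_k$. Define the Appell polynomials $p_i$ of $f$ (see [1]) by

$$\sum_{i\ge0}p_i(y)\frac{z^i}{i!}=\frac{e^{zy}}{E[e^{z\varepsilon_0}]}$$

for small $z$. Then $p_i$ has degree $i$, $p_1(y)=y$ and $p_i'=ip_{i-1}$. The definition and (2.1) give, for $i\ge1$ and $1\le j\le k$,

$$E[p_i(\varepsilon_0)]=0,\qquad E[\varepsilon_0p_i(\varepsilon_0)]=\kappa_{i+1},\qquad E[\ell_j(\varepsilon_0)p_i(\varepsilon_0)]=i!\,1[i=j].\tag{3.4}$$

Let $p_\alpha=\prod_jp_{\alpha_j}(\varepsilon_j)$. For $\alpha\in\mathcal A$ with $|\alpha|>k$, and with $r$ as in (2.2), set

$$\psi_\alpha=\begin{cases}p_\alpha-(\kappa_i/\kappa_r)\,p_{r-1}(\varepsilon_0)\varepsilon_j,&\text{if }\alpha=(i-1)\mathbf e_0+\mathbf e_j\text{ for some }i,j,\\ p_\alpha,&\text{otherwise.}\end{cases}$$

**Lemma 3.4.** *Under (A2) and (A3), the closed span of $\varepsilon_0$ and the $\psi_\alpha$ contains $\mathcal K\ominus\mathcal T_k$.*

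*Proof.* Let $s\in\mathcal K$ be orthogonal to these variables. We must show $s\in\mathcal T_k$. Write $s=\sum_Is_I$ for the Hoeffding decomposition, in which $I$ runs through the finite subsets of $\{0,1,\dots\}$ containing $0$. The component $s_{\{0\}}$ belongs to $\mathcal H$.

Let $|I|\ge2$. Then $s_I$ is orthogonal to each $\psi_\alpha$ for which $\alpha$ has support $I$. If $I=\{0,j\}$, subtract from $s_I$ a multiple of $\varepsilon_0\ell_1(\varepsilon_j)$ to make it orthogonal to $p_{r-1}(\varepsilon_0)\varepsilon_j$. By (3.4) this is possible and preserves orthogonality to the $\psi_\alpha$. For larger $I$ subtract nothing.

The result $s'$ is orthogonal to all $p_\alpha$ with support $I$ and $|\alpha|>k$. By (3.4),

$$s'-\sum_{\operatorname{supp}\alpha=I,\ |\alpha|\le k}E[s'p_\alpha]\,\ell_\alpha/\alpha!$$

is orthogonal to all $p_\alpha$ with support $I$. It is centered in each argument, so it is orthogonal to every polynomial in $(\varepsilon_j)_{j\in I}$. Polynomials are dense because $f$ has an exponential moment. The difference therefore vanishes, and $s_I\in\mathcal T_k$. □

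## 4. Behavior of the filter estimator

In Sections 4–6 we assume (A1)–(A3). The neighborhoods decrease in $\beta$, so we may take $\beta=1/(2k+2)$. The data are generated by $(a_n,f_n)\in\mathcal U_\beta(\eta_n)$ with $\eta_n\to0$, and $g_n$ is their density. Every moment of $f_n$ converges to that of $f$, and (3.2) holds uniformly for large $n$.

Fix $\omega\in(0,1)$ and set $p=\lfloor\omega n\rfloor$. To reach the exact thresholds we use all lags up to $p$. We combine thresholding of autocovariances, as in [27], with spectral factorization, as in [2]. With $\lambda_n=n^{-1/2+\beta/8}$, let

$$\hat\gamma_j=\frac1{n-p}\sum_{t=p+1}^nX_tX_{t-|j|},\qquad\hat S(x)=\sum_{|j|\le p}\hat\gamma_j1[|\hat\gamma_j|>\lambda_n]e^{\mathrm ijx}.$$

If $\hat S$ is positive, put $\hat A=\exp((\log\hat S)_+)$, where $(\cdot)_+$ retains the strictly positive frequencies. Otherwise put $\hat A=1$. Let $\hat a$ be the coefficient sequence of $\hat A$, and $\hat c$ that of $1/\hat A$ truncated after lag $p$. The residuals are

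$$\hat\varepsilon_t=(\hat c*X)_t=(\hat c*a_n*\varepsilon)_t,\qquad p<t\le n.$$

The filter $\hat c*a_n$ has coefficient $1$ at lag zero.

**Lemma 4.1.** *Each of the sequences $d=\hat a-a_n$ and $d=\hat c*a_n-\mathbf e_0$ satisfies*

$$\|d\|_2=o_P(n^{-\beta})\quad\text{and}\quad|d|_{\beta/2}=O_P(n^{-\beta/8}).\tag{4.1}$$

*Proof.* We identify sequences with their Fourier series. The norms $|\cdot|_\beta$ and $|\cdot|_{\beta/2}$ are submultiplicative under convolution, and $\|b*b'\|_2\le|b|_0\|b'\|_2$.

By the weighted Wiener lemma, $1/A$ has a causal coefficient sequence of finite $|\cdot|_\beta$-norm. Inversion is continuous, so the inverse filters $c_n$ of $a_n$ converge in this norm. So do the autocovariance sequences $\gamma=\gamma_n$. For both sequences, the part beyond lag $p$ therefore satisfies (4.1).

Let $S$ be the Fourier series of $\gamma$, and let $d=\hat S-S$. Lemma 3.1 with large $q$ and a union bound show that $\max_{|j|\le p}|\hat\gamma_j-\gamma_j|\le\lambda_n/2$ with probability tending to one. On this event $|d_j|\le\frac32\min(|\gamma_j|,\lambda_n)$ for $|j|\le p$. Splitting the sums at $|j|=n^{1/4}$ gives

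$$\sum_{|j|\le p}d_j^2\le C\big(n^{1/4}\lambda_n^2+\lambda_nn^{-\beta/4}\big)=o(n^{-1/2}),$$

$$|d|_{\beta/2}\le C\big(n^{1/4+\beta/8}\lambda_n+n^{-\beta/8}\big)=O(n^{-\beta/8}).$$

Since $\beta\le1/4$, the sequence $d$ satisfies (4.1).

The norms $|1/S|_\beta$ are bounded. Power series expansions now give (4.1) for $H=(\log(1+d/S))_+$ and for $e^{\pm H}-1$. The function $A_n$ belonging to $a_n$ has no zeros in the disk and equals $1$ at the origin. Hence $(\log S)_+=\log A_n$, so that $\hat A=A_ne^H$ and $1/\hat A=e^{-H}/A_n$. Truncation increases neither norm, and the tail of $c_n$ was bounded above. Both claims follow. □

Let $w$ be a fixed integer, at least as large as every lag of the residuals used below. Put $n'=n-p-w$, and let $\mathbb P_n$ denote the average over $p+w<t\le n$.

**Lemma 4.2.** *Let $G$ map a Euclidean space into a separable Hilbert space, with continuous derivatives of polynomial growth up to order $M$. Let $b_n$ be vectors of filters converging to $b$ in $|\cdot|_0$, and let $\hat b$ be random with $|\hat b-b_n|_{\beta/2}=O_P(n^{-\beta/8})$. For nonrandom $b'$ put $\mu_n(b')=E_{f_n}G((b'*\varepsilon)_0)$. Then*

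$$\sqrt{n'}\,\big(\mathbb P_nG((\hat b*\varepsilon)_t)-\mu_n(\hat b)\big)\Rightarrow Z(\bar\zeta),$$

*where $\zeta=G((b*\varepsilon)_0)$ is formed with innovation density $f$.*

*Proof.* Let $d=\hat b-b_n$. Apply Taylor's formula at $b_n$ to the average and to $\mu_n$. A term of order $i$, $1\le i<M$, is a finite sum of expressions

$$\sum_{j_1,\dots,j_i}d_{j_1}\cdots d_{j_i}\,H_{j_1,\dots,j_i}.$$

Here component indices are suppressed, and $H_{j_1,\dots,j_i}$ is the centered average of $\partial^iG((b_n*\varepsilon)_t)\varepsilon_{t-j_1}\cdots\varepsilon_{t-j_i}$. By Lemma 3.1 its $L_q$-norm is $O(n^{-1/2})$, uniformly in the lags. Taking $q>2/\beta$ and summing $q$-th moments gives

$$\sup_{j_1,\dots,j_i}\|H_{j_1,\dots,j_i}\|\prod_l(1+j_l)^{-\beta/2}=O_P(n^{-1/2}).$$

The term of order $i$ is therefore $O_P(|d|_{\beta/2}^in^{-1/2})=o_P(n^{-1/2})$.

For the remainder use $|(d*\varepsilon)_t|\le|d|_{\beta/2}\sup_j(1+j)^{-\beta/2}|\varepsilon_{t-j}|$. Each moment of this supremum is bounded for large $n$. The remainder is thus $O_P(n^{-M\beta/8})$, which is $o_P(n^{-1/2})$ by the choice of $M$. So we may replace $\hat b$ by $b_n$.

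Finally couple the innovations with densities $f_n$ and $f$ as i.i.d. pairs whose differences tend to zero in every $L_q$. Let $\zeta^n=G((b_n*\varepsilon)_0)$ be formed with the former. Then $\zeta^n-\zeta\to0$ in mean square, and the terms of $\Delta_2(\zeta^n-\zeta)$ are bounded by $C(|b_{n,j}|+|b_j|)$. Hence

$$\Delta_2(\zeta^n-\zeta)\to0,\tag{4.2}$$

and Lemma 3.1 completes the proof. □

## 5. Behavior of the initial density estimator

We split $X_t$ into $m$ nearly independent pieces,

$$\hat U_{l,t}=\sum_{j\in J_l}\hat a_j\hat\varepsilon_{t-j},\quad l<m,\qquad\hat U_{m,t}=X_t-\sum_{l<m}\hat U_{l,t}.$$

Then $\hat U_{l,t}=(\hat b_l*\varepsilon)_t$ with $\sum_l\hat b_l=a_n$. By Lemma 4.1, each $\hat b_l-a_n1_{J_l}$ satisfies (4.1). Put

$$\hat\varphi_S(u)=\mathbb P_n\exp\Big(\mathrm iu\sum_{l\in S}\hat U_{l,t}\Big).$$

Let $\chi$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. With $T_n=n^{1/(5\nu)}$ and $\chi_n(u)=\chi(u/T_n)$, define the initial estimator $\hat g_0$ by

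$$\mathcal F\hat g_0=\chi_n\Psi(\hat\varphi).$$

With only two pieces this would be a convolution estimator like the one in [18]. The additional pieces reduce the bias.

Let $\varphi_S^*$ be the characteristic function of $\sum_{l\in S}(b_l*\varepsilon)_0$ under $f_n$, evaluated at $b_l=\hat b_l$. Put $d_S=\hat\varphi_S-\varphi_S^*$. Lemma 4.2 with $G=G_0$ gives $\|d_S\|_{V_\nu}=O_P(n^{-1/2})$.

**Theorem 5.1.** *Under the conditions of Section 4,*

$$\Big\|\mathcal F(\hat g_0-g_n)-\sum_{\emptyset\ne S\ne[m]}(-1)^{m-|S|+1}\varphi_{S^c}\,d_S\Big\|_{V_0}=o_P(n^{-1/2}).$$

*Proof.* Since $\varphi^*_{[m]}=\mathcal Fg_n$, we have

$$\mathcal F(\hat g_0-g_n)=\chi_n\big(\Psi(\hat\varphi)-\Psi(\varphi^*)\big)+\chi_n\big(\Psi(\varphi^*)-\varphi^*_{[m]}\big)-(1-\chi_n)\mathcal Fg_n.$$

By (A1), the bound (3.2) holds for $\mathcal Fg_n$ with any $q$ once $n$ is large. So the third term is $o(n^{-1/2})$ in $V_0$. By Lemma 3.2 and $T_n\le n^{\beta/2}$, the second term is

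$$O_P\big(T_n^{1/2}(T_nn^{-\beta})^{2k+3}\big)=O_P(n^{-1/2-\beta/4}).$$

Expand the first term as a polynomial in the $d_S$. The Sobolev space $H^1[-2T_n,2T_n]$ is an algebra with a constant independent of $n$, and $d_S$ has norm $O_P(T_n^\nu n^{-1/2})$ in it. The terms of degree at least two are therefore $O_P(T_n^{2\nu}/n)=O_P(n^{-3/5})$.

The coefficient of $d_S$ in the linear term is $\chi_n\partial_S\Psi(\varphi^*)$. The functions $\varphi^*_{S'}$ and their derivatives converge to $\varphi_{S'}$ and its derivative, locally uniformly in probability. By (3.2), $[\varphi^*_{S'}](u)\le C(1+|u|)^{-\nu-1}$ for nonempty $S'$, with probability tending to one. In view of (3.3) we may replace the coefficient by $\partial_S\Psi(\varphi)$. The $U_l$ are independent, so

$$\partial_S\Psi(\varphi)=\varphi_{S^c}\sum_{\Pi'}(-1)^{|\Pi'|+1}|\Pi'|!=(-1)^{m-|S|+1}\varphi_{S^c},$$

where $\Pi'$ runs through all partitions of $S^c$. The last step is the identity $x^{|S^c|}=\sum_{\Pi'}x(x-1)\cdots(x-|\Pi'|+1)$ at $x=-1$. □

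## 6. Proof of Theorem 2.1

We improve $\hat g_0$ by subtracting statistics that estimate zero. Approaching an efficiency bound through more and more moment conditions is a classical device [5]. Here the statistics must have bias of order $k+1$ in the filter error, and their influence functions must span the complement of $\mathcal T_k$.

For a multi-index $\alpha$ supported by $\{0,\dots,w\}$ with $\alpha_0\ge1$, let $\hat K_\alpha$ be the joint cumulant of order $\alpha$ of the empirical distribution of $(\hat\varepsilon_{t-w},\dots,\hat\varepsilon_t)$, $p+w<t\le n$. For $\alpha\in\mathcal A$ with $|\alpha|>k$ define

$$C_\alpha=\hat K_\alpha-\hat K_{|\alpha|\mathbf e_0}\prod_{j\ge1}\Big(\frac{\hat K_{(r-1)\mathbf e_0+\mathbf e_j}}{\hat K_{r\mathbf e_0}}\Big)^{\alpha_j}.\tag{6.1}$$

The ratios estimate the coefficients of the residual filter, in the manner of [7].

Let $b=\hat c*a_n$ and $\delta=\|b-\mathbf e_0\|_2$. Write $\kappa_{n,i}$ for the cumulants of $f_n$. For $|\alpha|\ge2$, the linear process with the fixed filter $b$ has the cumulants

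$$K_\alpha=\kappa_{n,|\alpha|}\sum_{t\ge0}\prod_jb_{t+j}^{\alpha_j}=\kappa_{n,|\alpha|}\prod_{j\ge1}b_j^{\alpha_j}+O(\delta^{|\alpha|}).$$

Here we used $b_0=1$ for $t=0$ and Hölder's inequality for $t\ge1$. All cumulants in (6.1) have order at least $k+1$. With $K$ in place of $\hat K$, the right side of (6.1) is therefore

$$O_P(\delta^{k+1})=o_P(n^{-(k+1)\beta})=o_P(n^{-1/2}).\tag{6.2}$$

The statistic $C_\alpha$ is a function of finitely many sample moments, and this function is smooth near their limit because $\kappa_r\ne0$. At a distribution with moment generating function $\mathcal M$, the influence function of $\log\mathcal M(z)$ is $e^{z\cdot y}/\mathcal M(z)-1$. For independent coordinates with density $f$, the cumulant of order $\alpha$ thus has influence function $p_\alpha$. The ratios in (6.1) tend to zero, so their product contributes to the linear term only if $\sum_{j\ge1}\alpha_j=1$.

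By (6.2), Lemma 4.2 and the delta method, $C_\alpha$ is an estimator of zero with influence function $\psi_\alpha$. Likewise $\mathbb P_n\hat\varepsilon_t$ estimates zero with influence function $\varepsilon_0$.

Let $C_1,\dots,C_N$ be finitely many of these statistics, with influence functions $\psi_1,\dots,\psi_N$. For $v_1,\dots,v_N\in W$ put

$$\hat g=\hat g_0-\sum_{i=1}^Nv_iC_i.$$

Apply Lemma 4.2 jointly to all averages involved. With Theorem 5.1 we obtain, in $W$ and hence in $L_1$,

$$n^{1/2}(\hat g-g_n)\Rightarrow Z=(1-\omega)^{-1/2}Z\Big(\bar\xi-\sum_{i=1}^Nv_i\psi_i\Big).\tag{6.3}$$

Let $\xi^*$ be the projection of $\bar\xi\in W\otimes\mathcal K$ onto $W\otimes\mathcal T_k$. Lemma 3.3 gives $Z(\xi^*)=Z_k$. By Lemma 3.4, the difference $\bar\xi-\xi^*$ can be approximated in mean square by finite sums $\sum_iv_i\psi_i$. A good approximation and a small $\omega$ give $E\|Z-Z_k\|_1<\epsilon$.

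Since (6.3) holds along all admissible sequences, a diagonal argument yields

$$\lim_{\eta\to0}\limsup_{n\to\infty}R_n(\beta,\eta)\le EL(\|Z\|_1).$$

Now let $\epsilon\to0$. □

**Remark 6.1.** For fixed $(a,f)$ the tuning can be done from the data. Let $J_1,\dots,J_{m-1}$ be consecutive groups of the first indices with $a_j\neq0$, and let $r$ be minimal in (2.2). The rules $|\hat a_j|>1/\log n$ and $|\hat K_{r\mathbf e_0}|>1/\log n$ select them with probability tending to one.

Take the first $N$ members of a fixed enumeration of $\varepsilon_0$ and the nonzero $\psi_\alpha$. They are linearly independent. The best $v_i$ solve

$$\sum_jE[\psi_i\psi_j]\,\mathcal Fv_j=\sum_{\emptyset\ne S\ne[m]}(-1)^{m-|S|+1}\varphi_{S^c}E[\bar\zeta^S\psi_i],\qquad\zeta^S=G_0(U_S).$$

Compute these expectations under the filter $\hat a$ and the centered empirical distribution of the residuals. That distribution converges to $f$ weakly and with all moments, in probability. The results are therefore consistent, by the coupling that gave (4.2). Replacing $\varphi_{S^c}$ by $\chi_n\hat\varphi_{S^c}$ changes the right side by $o_P(1)$ in $V_0$, by the bounds in the proof of Theorem 5.1.

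This gives consistent estimators of the $v_i$. They multiply terms of order $n^{-1/2}$, so (6.3) is unchanged. The resulting estimator depends only on $k$, $N$ and $\omega$, and its limit tends to $Z_k$ as $N\to\infty$ and $\omega\to0$.

## 7. Proof of Theorem 2.2

We use the following case of the local asymptotic minimax theorem [24, Theorem 3.11.5]. Suppose experiments $(P_{n,\theta}:\theta\in\mathbb R^d)$ are locally asymptotically normal with respect to $P_{n,0}$, with positive definite information matrix $I$. Suppose parameters $\mu_n(\theta)\in\mathbb R^N$ satisfy $n^{1/2}(\mu_n(\theta)-\mu_n(0))\to\dot\mu\theta$. Then all estimators $\hat\mu$ satisfy

$$\sup_{F\text{ finite}}\liminf_{n\to\infty}\max_{\theta\in F}E_{n,\theta}L\big(n^{1/2}|\hat\mu-\mu_n(\theta)|_\infty\big)\ge EL(|G|_\infty),\tag{7.1}$$

where $|\cdot|_\infty$ is the maximum norm and $G$ is centered normal with covariance $\dot\mu I^{-1}\dot\mu^\top$.

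We build a submodel by matching moments, a familiar tool for lower bounds [4]. We then dominate it by an i.i.d. experiment and use the preservation of local asymptotic normality under loss of information, in the spirit of [11].

Fix linearly independent generators $s_1,\dots,s_d$ from (2.3) that involve only $\varepsilon_0,\dots,\varepsilon_w$ and in which the functions $h$ are bounded. For $\theta\in\mathbb R^d$ write

$$s_\theta=\sum_i\theta_is_i=h(\varepsilon_0)+\sum_{j=1}^wc_j\varepsilon_0\ell_1(\varepsilon_j)+\sum_\alpha c_\alpha\ell_\alpha.\tag{7.2}$$

Here $h$, $c_j$ and $c_\alpha$ are linear in $\theta$, and $c_\alpha=0$ for multi-indices that do not occur. Vectors in $\mathbb R^{w+1}$ are indexed by $0,\dots,w$. For each $\theta$ the objects below are defined once $n$ is large.

**The innovations.** Let $\varepsilon^\circ$ have density $f(1+n^{-1/2}h)$. Let $\mathcal E$ be a centered standard exponential variable and $\mathcal N$ a standard normal variable, all three independent. For $\tau>0$ put

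$$\varepsilon'=\varepsilon^\circ+\tau\mathcal E,\qquad\tilde\varepsilon=\varepsilon'+\tau(w+1)^{1/2}\mathcal N.$$

The innovations of the submodel are copies of $\tilde\varepsilon$. For $\theta=0$ we write $\varepsilon^\tau$ for this variable, and $\varphi_\tau$ and $\kappa_i^\tau$ for its characteristic function and cumulants. For $i\ge3$ we have $\kappa_i^\tau=\kappa_i+(i-1)!\,\tau^i$. Hence $\kappa_2^\tau,\dots,\kappa_k^\tau$ are nonzero for small $\tau$.

**The remote coefficients.** If $k=1$ there are none, and $V=0$ below. Otherwise choose $\beta<\beta'<1/(2k)$ and put $\delta_n=n^{-\beta'}$. Powers of linear forms span the homogeneous polynomials, so

$$\sum_\alpha c_\alpha z^\alpha=\sum_{(i,x)}c_{i,x}(x\cdot z)^i.$$

The sum is over a fixed finite set of pairs with $2\le i\le k$ and $x\in\mathbb R^{w+1}$, and $c_{i,x}$ is linear in $\theta$.

For each pair let $\lambda_1,\dots,\lambda_i$ be the roots of

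$$(\lambda-1)\cdots(\lambda-i)=y,\qquad y=\frac{(i-1)!\,c_{i,x}}{\kappa_i^\tau\,\delta_n^i\,n^{1/2}}.$$

Since $y\to0$, the roots are real and bounded for large $n$. By Newton's identities, their power sums of order less than $i$ do not depend on $y$. The power sum of order $i$ exceeds its value at $y=0$ by $iy$, and those of higher order change by $O(y)$.

List all vectors $\delta_n\lambda_lx$, over all pairs, as $b_1,\dots,b_K$. Let $V=\sum_lb_l\tilde\varepsilon^{(l)}$ with independent copies $\tilde\varepsilon^{(l)}$ of $\tilde\varepsilon$. For $i\ge2$, the $i$-th cumulant of $z\cdot V$ equals $(\kappa_i^\tau+O(n^{-1/2}))\sum_l(z\cdot b_l)^i$. It therefore differs from its value at $\theta=0$ by

$$n^{-1/2}\,i!\sum_{|\alpha|=i}c_\alpha z^\alpha+o(n^{-1/2}).$$

All cumulants of $V$ tend to zero. Passing to moments, we obtain for every multi-index $\alpha$ and every $q$

$$E_\theta V^\alpha-E_0V^\alpha=n^{-1/2}\alpha!\,c_\alpha+o(n^{-1/2}),\qquad E_\theta|V|^q=O(\delta_n^q).\tag{7.3}$$

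**The submodel.** Let $v_n=(1,n^{-1/2}c_1,\dots,n^{-1/2}c_w)$. For a fixed integer $J$ define

$$X_t=\sum_{j=0}^Ja_jY_{t-j},\qquad Y_t=\sum_{j=0}^wv_{n,j}\tilde\varepsilon_{t-j}+\sum_{l=1}^K\sum_{j=0}^wb_{l,j}\tilde\varepsilon_{t-2ln-j}.$$

This is a linear process with leading coefficient $1$. Let $g_{n,\theta}$ be its density. Its filter differs from $a1_{[0,J]}$ by $O(n^{-1/2}+n^\beta\delta_n)=o(1)$ in $|\cdot|_\beta$, the second term being absent for $k=1$. Its innovation density tends to $f$ in the distance defining $\mathcal U_\beta(\eta)$ as first $n\to\infty$ and then $\tau\to0$. So for large $J$ and small $\tau$, each $\theta$ gives a member of $\mathcal U_\beta(\eta)$ for all large $n$.

**An i.i.d. representation.** For $-J<t\le n$, the $K+1$ moving averages that make up $Y_t$ use disjoint sets of innovations. Let $G_t$ be i.i.d. centered normal vectors with covariance

$$\Gamma_n=\tau^2\mathrm{Id}+(w+1)\tau^2\big(v_nv_n^\top-\mathbf e_0\mathbf e_0^\top\big).$$

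The process $\sum_jG_{t-j,j}$ has the same autocovariances as the normal part of $v_n*\tilde\varepsilon$. Hence $(Y_t)_{-J<t\le n}$ has the law of $(\sum_{j=0}^w\Xi_{t-j,j})_{-J<t\le n}$, where the $\Xi_t$ are i.i.d. copies of

$$\Xi=\varepsilon'\mathbf e_0+S+G,\qquad S=\varepsilon'(v_n-\mathbf e_0)+V,$$

with $\varepsilon'$, $V$ and $G$ independent.

Replace $S$ by $\bar S=S1[|S|\le1]-E_0(V1[|V|\le1])$. By (7.3), this changes the law of $\Xi$ by $O(n^{-2})$ in total variation. It therefore affects none of the limits below.

Let $P_*$ be the law of $(\varepsilon^\circ,\mathcal E,G)$ at $\theta=0$. The law of $(\varepsilon^\circ,\mathcal E,\bar S+G)$ has the $P_*$-density

$$\Lambda_{n,\theta}=\big(1+n^{-1/2}h(\varepsilon^\circ)\big)\,E_\theta\big[\Phi(\Gamma_n,\bar S)\mid\varepsilon^\circ,\mathcal E\big],$$

where $\Phi(\Gamma,x)$ is the density of $N(x,\Gamma)$ with respect to $N(0,\tau^2\mathrm{Id})$. We claim that, in $L_2(P_*)$,

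$$\Lambda_{n,0}\to1,\qquad n^{1/2}(\Lambda_{n,\theta}-\Lambda_{n,0})\to\sigma_\theta,\tag{7.4}$$

with $\sigma_\theta$ linear in $\theta$.

Indeed, for $\Gamma$ near $\tau^2\mathrm{Id}$ the map $\Phi$ is infinitely differentiable with values in $L_2(N(0,\tau^2\mathrm{Id}))$. Expand it to first order in $\Gamma$, noting that $n^{1/2}(\Gamma_n-\tau^2\mathrm{Id})$ has a limit that is linear in $\theta$. Expand it in $x$ to an order so high that the remainder is $o(n^{-1/2})$, which (7.3) permits. Also by (7.3), in mean square,

$$n^{1/2}\big(E_\theta[\bar S^\alpha\mid\varepsilon']-E_0\bar S^\alpha\big)\to\alpha!\,c_\alpha+\sum_{j=1}^w1[\alpha=\mathbf e_j]\,c_j\varepsilon'.$$

This proves (7.4). Moreover $E_0\bar S=0$, so Jensen's inequality gives, for large $n$,

$$\Lambda_{n,0}\ge\exp\big(-E_0|\bar S|^2/(2\tau^2)\big)\ge1/2.$$

**Blocks.** Group the $\Xi_t$ into blocks of $B$ consecutive vectors. Retain from the block $\Xi_1,\dots,\Xi_B$ only the superposition

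$$O=\Big(\sum_{t=1}^B\Xi_{t,i-t}\Big)_{1\le i\le B+w},$$

with coordinates outside $0,\dots,w$ read as zero. The sample is a function of $n/B+O(1)$ independent copies of $O$. It suffices to bound the risk of estimators based on these copies.

The density $\bar\Lambda_{n,\theta}$ of $O$ relative to its law under $P_*^B$ is the conditional expectation, given $O$, of a product of $B$ independent copies of $\Lambda_{n,\theta}$. It inherits (7.4), with the limit

$$\bar\sigma_\theta=\sum_{t=1}^BE_*(\sigma_{\theta,t}\mid O),$$

and $\bar\Lambda_{n,0}\ge2^{-B}$. Consequently $n(\bar\Lambda_{n,\theta}-\bar\Lambda_{n,0})^2/\bar\Lambda_{n,0}\to\bar\sigma_\theta^2$ in mean, and similarly for mixed products. The centered variables $\bar\Lambda_{n,\theta}/\bar\Lambda_{n,0}-1$ thus satisfy Lindeberg's condition under $\theta=0$. The usual expansion of the logarithm gives local asymptotic normality with

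$$\theta^\top I\theta=B^{-1}E_*\bar\sigma_\theta^2.$$

**The information.** Define $s_\theta^\tau$ by (7.2), with $h$ and $\ell_i$ replaced by $E_0(h(\varepsilon^\circ)\mid\varepsilon^\tau=\cdot)$ and $E_0(\ell_i(\varepsilon^\circ)\mid\varepsilon^\tau=\cdot)$. The characteristic function of $\Xi$ is

$$E_\theta e^{\mathrm i(v_n\cdot z)\tilde\varepsilon}\cdot E_\theta e^{\mathrm iz\cdot V}\cdot\exp\big(\tfrac12(w+1)\tau^2z_0^2-\tfrac12\tau^2|z|^2\big).$$

By (7.3) and (7.4), $E_*[\sigma_\theta e^{\mathrm iz\cdot\Xi}]$ equals the last factor times

$$E_0[h(\varepsilon^\circ)e^{\mathrm iz_0\varepsilon^\tau}]+\varphi_\tau'(z_0)\sum_jc_jz_j+\varphi_\tau(z_0)\sum_\alpha c_\alpha(\mathrm iz)^\alpha.$$

Under $P_*^B$ the coordinates of $O$ are independent, and those with $w<i\le B$ are distributed as $\varepsilon^\tau$. Multiply by the characteristic functions of the other vectors in the block and use (2.1). Uniqueness of Fourier transforms then gives

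$$E_*(\sigma_{\theta,t}\mid O)=s_\theta^\tau(O_t,\dots,O_{t+w}),\qquad w<t\le B-w.\tag{7.5}$$

These terms are orthogonal, and each of the other $2w$ terms has norm at most that of $\sigma_\theta$. Hence $\theta^\top I\theta\to E(s_\theta^\tau)^2$ as $B\to\infty$.

For $v\in L_2(f)$ we have $E_0(v(\varepsilon^\circ)\mid\varepsilon^\tau)\to v(\varepsilon^\circ)$ in mean square as $\tau\to0$, by approximation of $v$ with bounded continuous functions. So $E(s^\tau_\theta)^2\to Es_\theta^2$. In particular $I$ is positive definite for small $\tau$ and large $B$.

**The functional.** A single observation is a function of finitely many coordinates in the middle of a long block. By (7.4) and (7.5),

$$n^{1/2}\mathcal F(g_{n,\theta}-g_{n,0})(u)\to\sum_{t=0}^JE\Big[s_\theta^\tau(\varepsilon_0^\tau,\dots,\varepsilon_w^\tau)\exp\Big(\mathrm iu\sum_{j\le J}a_j\varepsilon^\tau_{t-j}\Big)\Big].$$

The $t$-th term is bounded by $C|ua_t|$. As $\tau\to0$ and then $J\to\infty$, the sum therefore tends to $\mathcal FDs_\theta(u)$.

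There are real trigonometric polynomials $\phi_1,\phi_2,\dots$, with arbitrary periods and bounded by $1$, such that $\|v\|_1=\sup_i|\int\phi_iv|$ for all $v\in L_1$. Apply (7.1) to $\mu_n(\theta)=(\int\phi_ig_{n,\theta})_{i\le N}$. Then let $B\to\infty$, $\tau\to0$ and $J\to\infty$, in this order. We obtain

$$\liminf_{n\to\infty}R_n(\beta,\eta)\ge EL\Big(\max_{i\le N}\Big|\int\phi_iZ^{(d)}\Big|\Big),$$

where $Z^{(d)}$ is defined like $Z_k$ with the span of $s_1,\dots,s_d$ in place of $\mathcal T_k$. Bounded functions are dense in $\mathcal H$, so these spans can be increased to a dense subspace of $\mathcal T_k$. Doing so and then letting $N\to\infty$ proves the theorem. □

## 8. Proof of Theorem 2.3

Choose nested orthonormal bases of $\mathcal T_1\subset\mathcal T_2\subset\cdots$. Then

$$E\|Z_k\|_1=(2/\pi)^{1/2}\int\Big(\sum_{s_i\in\mathcal T_k}(Ds_i(x))^2\Big)^{1/2}dx.\tag{8.1}$$

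For part 1 it therefore suffices to find $s\in\mathcal T_k\ominus\mathcal T_{k-1}$ with $Ds\ne0$.

For $k\ge3$ take $s=\ell_1(\varepsilon_0)\cdots\ell_1(\varepsilon_{k-1})$. It is orthogonal to $\mathcal T_{k-1}$, whose generators involve fewer than $k$ innovations. By (2.5),

$$Ds=(-1)^k\frac{\varrho^{k(k-1)/2}}{1-\varrho^k}\,g^{(k)}\ne0.$$

For $k=2$ take $s=(\ell_1(\varepsilon_0)-\varepsilon_0/\kappa_2)\ell_1(\varepsilon_1)$, which is orthogonal to $\mathcal T_1$ by (2.1). With $K=\log\mathcal Ff$ we find, for small $u$,

$$\mathcal FDs(u)=-\frac{u\,\mathcal Fg(u)}{\kappa_2}\sum_{t\ge1}\varrho^{t-1}\big(K'(\varrho^tu)+\kappa_2\varrho^tu\big).$$

Let $r\ge3$ be minimal with $\kappa_r\ne0$. As $u\to0$, the sum is asymptotic to

$$\frac{\mathrm i^r\kappa_r}{(r-1)!}\,\frac{\varrho^{r-1}}{1-\varrho^r}\,u^{r-1}.$$

Hence $Ds\ne0$, and part 1 is proved.

For part 2 write $f=F(1-F)$, with $F$ the logistic distribution function. By induction, $\ell_i$ is a polynomial of exact degree $i$ in $F$. So (A2) holds for all $k$. Since $F(\varepsilon_0)$ is uniform, the $\ell_i$ span a dense subspace of the centered functions in $L_2(f)$. Thus $\bigcup_k\mathcal T_k$ is dense in the orthogonal complement of $\varepsilon_0$ in $\mathcal K$. Parseval's identity, (2.4) and (3.1) give

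$$\sum_i|\mathcal FDs_i(u)|^2=\sum_{t\in\mathbb Z}\operatorname{Cov}(e^{\mathrm iuX_t},e^{\mathrm iuX_0})-\frac1{\kappa_2}\Big|\sum_{t\ge0}E[\varepsilon_0e^{\mathrm iuX_t}]\Big|^2.\tag{8.2}$$

Each covariance with $t\ne0$, and each expectation in the last sum, is bounded by $C|u||\varrho|^{|t|}$. Each is also bounded by $Cu^{-2}$. Indeed, the expectations involved contain two factors $\mathcal Ff(cu)$ with $c$ bounded away from zero uniformly in $t$. Taking the geometric mean of the two bounds shows that the right side of (8.2) tends to $1$ as $u\to\infty$.

If (8.1) were bounded in $k$, then $x\mapsto(Ds_i(x))_i$ would be an integrable $\ell_2$-valued function. By the Riemann–Lebesgue lemma, the left side of (8.2) would then tend to $0$. This contradiction proves part 2. □
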